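# Linear Bandits That Are Sparse Only in Hindsight: Minimax Regret on $\ell_p$-Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang, Tran and Cesa-Bianchi (2026) proved regret bounds with a dimension-free $\sqrt T$ term for adversarial linear bandits on the Euclidean ball and the hypercube. They assume that all loss vectors vanish outside one set of $s$ coordinates. We ask what survives when only the *sum* of the losses is $s$-sparse. For actions in the unit $\ell_p$-ball of $\mathbb R^d$ and oblivious losses in the dual $\ell_q$-ball, we determine the minimax regret up to logarithmic factors. For fixed $p\in[1,2]$ it is $\min\{T,\ s^{1/q}d^{1/p-1/2}\sqrt T\}$. For $p\in(2,\infty]$, $s\ge2$ and $T\ge s^{1+q}$ it is $\min\{s^{1/q}d^{1/p}\sqrt T,\ (sT)^{2/(2+q)}\}$. Regret $\mathrm{poly}(s,\log(dT))\sqrt T$ is possible if and only if $p=2$ or $p=\infty$. The two balls studied by Jang et al. are therefore the only $\ell_p$-balls on which sparsity in hindsight suffices for such a bound.

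## 1 INTRODUCTION

In an adversarial linear bandit, a learner repeatedly picks a point of a set in $\mathbb R^d$ and sees only its inner product with an unknown loss vector. On $\ell_p$-balls the worst-case regret grows polynomially with $d$. Jang et al. (2026) showed that a fixed support of size $s$ removes this growth from the leading term on two action sets. Their rates are $\widetilde O(s\sqrt T)$ on the hypercube and, for large $T$, $\widetilde O(\sqrt{sT})$ on the Euclidean ball. They read these results as a sign that the shape of the action set matters little under their assumption.

That assumption requires an irrelevant feature to have zero effect in every round. Their Euclidean algorithm uses this literally, since one nonzero observation marks a coordinate as relevant forever. Regret, however, compares the learner with an action that depends only on the total loss. A feature that helps in some rounds and hurts in others, with no net effect, plays no part in that action. This leads to our question:

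*On which $\ell_p$-balls can a fixed support be replaced by sparsity of the cumulative loss, and what is the price on the others?*

**Main contributions.** We call a loss sequence *sparse in hindsight* if its sum has at most $s$ nonzero entries. Complete proofs are in the appendices.

- For $1\le p<2$, we prove a lower bound of order $\min\{T,\ s^{1/q}d^{1/p-1/2}\sqrt T\}$, up to logarithms. It is polynomial in $d$ even for $s=1$.
- For $2<p\le\infty$, $s\ge2$ and $T\ge s^{1+q}$, we prove a lower bound of order $\min\{s^{1/q}d^{1/p}\sqrt T,\ (sT)^{2/(2+q)}\}$, up to logarithms. No relation between $d$ and $T$ is required.
- We give an algorithm that matches these bounds for $p>1$. On the Euclidean ball its regret is at most $11\sqrt{sT\log(8dT)}$ for every $T$. This removes the fixed support, the additive term $s^{2.5}d^2$ and the condition $T\ge sd^2$ from Theorem 2.3 of Jang et al.

**Technical challenges.** Feedback is exact, so all noise in a hard instance must be part of a loss vector of bounded dual norm. For $p>2$, dense Gaussian noise of this size is too weak to give the correct rate at every horizon. We use single-coordinate decoys instead, and show that no action locates them efficiently.

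The decoys must also sum to exactly zero. Their total can be larger than the regret we want to prove, so a learner might profit from their cancellation. We prevent this by replaying them with opposite signs in random order.

For the upper bounds, there is no support to identify, because any coordinate may be active for a long time and then cancel. We keep a distribution over the value of each coordinate of the best action, and let its variance pay for exploration.

**Notations.** Let $\mathcal B_p$ be the unit $\ell_p$-ball of $\mathbb R^d$, let $1/p+1/q=1$, and put $\Lambda=\log(8dT)$. The standard basis vectors are $e_i$, and $\|x\|_0$ counts the nonzero entries of $x$. We use $1/\infty=0$ and $z^0=1$ for $z\ge0$. The letters $c,C$ denote positive absolute constants whose values may change, and $c_p$ depends only on $p$.

**Related Work.** Table 1 lists the nearest results. Appendix A discusses them and credits the techniques we borrow.

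| Ball | No sparsity, large $T$ (Bubeck et al., 2012, 2018) | Fixed support (Jang et al., 2026) | Sparse in hindsight (this paper, tight) |
|---|---|---|---|
| $1\le p<2$ | $\sqrt{dT}$ | not treated | $\min\{T,\ s^{1/q}d^{1/p-1/2}\sqrt T\}$ |
| $p=2$ | $\sqrt{dT}$ | $\sqrt{sT}+s^{2.5}d^2$, for $T\ge sd^2$ | $\min\{T,\ \sqrt{sT}\}$ |
| $2<p<\infty$ | $d\sqrt T$ | not treated | $\min\{s^{1/q}d^{1/p}\sqrt T,\ (sT)^{2/(2+q)}\}$ |
| $p=\infty$ | $d\sqrt T$ | $s\sqrt T$ | $s\sqrt T$ |

Table 1: Adversarial regret, up to logarithms and constants depending on $p$. Our lower bounds in the last two rows assume $s\ge2$ and $T\ge s^{1+q}$.

## 2 ADVERSARIAL LINEAR BANDITS WITH SPARSITY IN HINDSIGHT

The adversary fixes $\ell_1,\dots,\ell_T\in\mathcal B_q$ in advance. In round $t$ the learner draws $A_t\in\mathcal B_p$ and observes $\langle\ell_t,A_t\rangle$ exactly. Define

$$\mathrm{Reg}_T(u)=\mathbb E\sum_{t=1}^T\langle\ell_t,A_t-u\rangle,\qquad \mathrm{Reg}_T=\max_{u\in\mathcal B_p}\mathrm{Reg}_T(u).$$

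**Assumption H** (Sparsity in hindsight). $\big\|\sum_{t=1}^T\ell_t\big\|_0\le s$.

A fixed support of size $s$ implies Assumption H, which in turn implies that some best action is $s$-sparse. Let $R_p(s,d,T)$ be the minimax value of $\mathrm{Reg}_T$ under Assumption H, when the learner knows $p,s,d,T$.

**Theorem 2.1** (Minimax regret). *Let $1\le s\le d$ and $T\ge1$, and set*

$$\Phi=\begin{cases}\min\{T,\ s^{1/q}d^{1/p-1/2}\sqrt T\}&\text{if }1\le p\le2,\\[2pt] \min\{s^{1/q}d^{1/p}\sqrt T,\ (sT)^{2/(2+q)}\}&\text{if }2<p\le\infty,\ s\ge2,\ T\ge s^{1+q},\\[2pt] \sqrt T&\text{if }2<p\le\infty,\ s=1.\end{cases}$$

*In each case, $R_p(s,d,T)$ is $\Omega(\Phi/\Lambda)$ and $O(\Lambda\Phi)$. The implied constants are absolute for $p\ge2$ and depend only on $p$ otherwise.*

The theorem combines Theorems 3.1, 3.2 and 4.1, Remark 3 and Lemma B.1(i).

**Corollary 2.2** (Only two balls are dimension-free). *Fix $p\in[1,\infty]$. There are a function $F$ and a number $a$ with $R_p(s,d,T)\le F(s)\Lambda^a\sqrt T$ for all $s,d,T$ if and only if $p\in\{2,\infty\}$.*

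*Proof.* Sufficiency follows from Theorem 4.1, with $F(s)=11\sqrt s$ and $F(s)=12s$ respectively. For any other $p$, take $s=2$ and $T=d\to\infty$ in Theorem 2.1. Then $\Phi/\sqrt T$ grows as a positive power of $d$. ∎

**Remark 1.** For $s\ge2$ and large $T$, the exponent of $d$ is a sawtooth in $p$. It falls from $1/2$ to $0$ on $[1,2]$, jumps back to $1/2$, and falls to $0$ again as $p\to\infty$. In high dimension the two sides behave differently. For $p<2$ the regret is linear up to logarithms. For $2<p<\infty$ it grows as $T^{2/(2+q)}$, an exponent strictly between $1/2$ and $2/3$.

## 3 LOWER BOUNDS ON $\ell_p$-BALLS

We describe instances through the gains $g_t=-\ell_t$. Let $n=\lfloor T/2\rfloor$ and $\mu=1/(16\sqrt\Lambda)$. The first $n$ rounds hide a sparse vector in noise, and the next $n$ cancel the noise outside its support. If $T$ is odd, the last gain is zero.

Both constructions use the same prior. Take $k$ disjoint blocks of $m$ coordinates, put $N=km$, and let $\mathcal W$ be the set of the $2N$ signed basis vectors on these coordinates. Independently, each block is *empty* with probability $1/2$ and otherwise contributes one of its $2m$ signed basis vectors, chosen uniformly. The hidden vector $v$ is the sum of the contributions. We write $B=\|v\|_0$, and $w\in v$ if $w$ is one of the contributions.

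The vectors $Z_t$ are independent standard Gaussians on the $N$ block coordinates. Lemma B.1 disposes of the rare event that a gain leaves $\mathcal B_q$.

### 3.1 Dense Noise for $p\le2$

**Theorem 3.1.** *For $1\le p\le2$, $1\le s\le d$ and $T\ge1$,*

$$R_p(s,d,T)\ge c_p\min\Big\{T,\ s^{1/q}d^{1/p-1/2}\sqrt{T/\Lambda}\Big\}.$$

**Proof sketch of Theorem 3.1.** With $\sigma=\mu N^{-1/q}$ and a small $\varepsilon>0$, set

$$g_t=\varepsilon v+\sigma Z_t,\qquad g_{n+t}=-\frac\sigma n\sum_{r=1}^nZ_r\qquad(1\le t\le n).\tag{1}$$

The noise fits in $\mathcal B_q$, but its Euclidean norm is about $\mu N^{1/p-1/2}$. Entries of size $\sigma\sqrt{N/n}$, times a small constant, remain hidden from any learner. The second half offers a gain of at most $\sqrt n$.

### 3.2 Decoys and Random Replay for $p>2$

**Theorem 3.2.** *For $2<p\le\infty$, $2\le s\le d$ and $T\ge s^{1+q}$,*

$$R_p(s,d,T)\ge\frac c\Lambda\min\Big\{s^{1/q}d^{1/p}\sqrt T,\ (sT)^{2/(2+q)}\Big\}.$$

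Reserve one coordinate, labelled $0$ and called the *anchor*. On the others take $k=s-1$ blocks of size $m=\lfloor(d-1)/k\rfloor$. Fix $0<\rho\le1/(2k)$ and put $\tau=\mu/(dT)$.

Given $v$, the rounds $t\le n$ are independent. A direction $w_t$ is drawn as follows. Each $w\in v$ is selected as a *signal* with probability $\rho$. With the remaining probability $1-B\rho$, the round is a *decoy* and $w_t$ is uniform on $\mathcal W$. Draw independently $U_t\sim\mathrm{Unif}[\mu/4,\mu/2]$ and $Z_{t,0}\sim\mathcal N(0,1)$. Let $\xi_t=U_tw_t$ in a decoy round and $\xi_t=0$ otherwise. With an independent uniform permutation $\psi$ of $\{1,\dots,n\}$, set

$$g_t=\Big(\frac12+\mu Z_{t,0}\Big)e_0+U_tw_t+\tau Z_t,\qquad g_{n+t}=-\xi_{\psi(t)}-\tau Z_{\psi(t)}\qquad(1\le t\le n).\tag{2}$$

Only the anchor and the signals survive in the sum, which is therefore $s$-sparse.

**Proof sketch of Theorem 3.2.** In the first half the mean gain is $e_0/2+\varepsilon v$, where $\varepsilon=3\mu\rho/8$. Not knowing $v$ costs about $\Delta=k\varepsilon^q$ per round.

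An action whose anchor entry is $1-D$ costs about $D$. Up to logarithms, it yields information at most $\varepsilon^2(D+(D/N)^{2/p})$ about a typical direction. The first term comes from leaving the anchor to escape its noise, and the second from exploring while staying close to it. A learner with small regret has $D=O(\Delta)$ on average. Keeping each term's total over $n$ rounds below a small constant gives the two rates.

**Technical novelties.** A learner could give its coordinates very different magnitudes and read the location of a jump from the size of the observation. The small term $\tau Z_t$ limits it to $O(\Lambda)$ useful scales, and the random amplitude $U_t$ blurs locations within a scale (Lemma B.3).

In the second half, even full knowledge of the decoys already replayed reveals nothing new about the values of the others. The learner can exploit only their posterior means, which are worth $O(\sqrt n)$ in total (Lemma B.4).

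## 4 MATCHING UPPER BOUNDS

The algorithm for $p>1$ splits the magnitude of each coordinate into $J$ layers. Take $J=1$ if $p\ge2$, and $J=1+\lceil\log_2s\rceil$ if $p<2$. Put $b_0=0$, and for $1\le j\le J$ let

$$b_j=2^{j-J},\qquad h_j=b_j-b_{j-1},\qquad \omega_j=b_j^{2-p},\qquad \phi_j(y)=(b_{j-1}+|y|)^p-b_{j-1}^p.$$

When $J=1$, this means $h_1=\omega_1=1$ and $\phi_1(y)=|y|^p$.

The state is a family $\nu=(\nu_{ij})_{i\le d,\,j\le J}$, where $\nu_{ij}$ is a distribution on the grid $\{h_jr/(dT):r=-dT,\dots,dT\}$. Let $\mathcal P$ be the convex set of families satisfying

$$\sum_{i,j}\mathbb E_{y\sim\nu_{ij}}\phi_j(y)\le1,\qquad \sum_i\nu_{i1}(y\ne0)\le s.\tag{3}$$

For $p=\infty$, omit the first constraint. The prior $\nu^0_{ij}$ gives mass $1-1/(2d)$ to zero and spreads the rest uniformly. Define

$$\mathsf D(\nu\|\nu')=\sum_{i,j}\omega_j\mathrm{KL}(\nu_{ij}\|\nu'_{ij}),\qquad \Pi(\nu')=\arg\min_{\nu\in\mathcal P}\mathsf D(\nu\|\nu').$$

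**Algorithm 1** `LaMD`: Layered Mirror Descent

1. **Input:** learning rate $\eta$, parameter $\gamma\in(0,1]$, and a sampling rule. Set $\nu_1=\Pi(\nu^0)$.
2. **For** $t=1,\dots,T$:
   - Let $\bar y_{t,ij}$ be the mean of $\nu_{t,ij}$, and put $x_{t,i}=\sum_j\bar y_{t,ij}$.
   - Use the sampling rule to play $A_t$ and compute $\hat\ell_t$.
   - Set $\tilde\nu_{t+1,ij}(y)\propto\nu_{t,ij}(y)\exp(-\eta\hat\ell_{t,i}y/\omega_j)$ and $\nu_{t+1}=\Pi(\tilde\nu_{t+1})$.

*Probe rule.* Let $\gamma_t=\max\{\gamma,1-\|x_t\|_p\}$. With probability $1-\gamma_t$, play $x_t/\|x_t\|_p$ and set $\hat\ell_t=0$. Otherwise draw $\zeta$ uniformly from $\{-1,1\}^d$, play $d^{-1/p}\zeta$, and set $\hat\ell_t=\zeta\langle\zeta,\ell_t\rangle/\gamma_t$.

*Box rule* (for $p\ge2$, with $\gamma=2\eta d^{1/p}$). Let $M_i=(\mathbb E_{\nu_{t,i1}}|y|^p)^{1/p}$, or $M_i=1$ if $p=\infty$, and put $r_i=M_i+2\eta$. Draw independent $z_i\in\{-r_i,r_i\}$ with means $x_{t,i}$. Play $z/(1+\gamma)$ and set

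$$\hat\ell_{t,i}=\frac{(z_i-x_{t,i})\langle z,\ell_t\rangle}{r_i^2-x_{t,i}^2}.$$

**Theorem 4.1** (Regret upper bound of `LaMD`). *With the parameters of Appendix C.2, the following hold for every sequence in $\mathcal B_q$, every $T\ge1$ and every $s$-sparse $u\in\mathcal B_p$.*

*(a) Let $1<p<2$, and let $G\ge1$ be a known bound on $\max_t\|\ell_t\|_2$. The probe rule gives*
$$\mathrm{Reg}_T(u)\le14\,s^{1/q}G\sqrt{JT\Lambda/(p-1)}.$$
*One may always take $G=d^{1/p-1/2}$.*

*(b) For $2\le p\le\infty$, the probe rule gives $\mathrm{Reg}_T(u)\le11\,(sT)^{2/(2+q)}\sqrt\Lambda$.*

*(c) For $2\le p\le\infty$, the box rule gives $\mathrm{Reg}_T(u)\le12\,s^{1/q}d^{1/p}\sqrt{T\Lambda}$.*

**Proof sketch of Theorem 4.1.** The prior makes a sparse comparator cheap. The stability cost is the variance of the state multiplied by the second moment of the estimator. The first constraint in (3) holds in expectation, so by convexity a state with large variance has its mean $x_t$ well inside the ball. The probe rule spends this room on occasional exploratory rounds, and the box rule spends it on perturbing every coordinate. For $p<2$, the layers give small entries larger learning rates, matching the curvature of $|y|^p$.

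**Remark 2.** Under a fixed support, one can take $G=s^{1/p-1/2}$ in (a), which gives $\widetilde O(\sqrt{sT})$ for fixed $1<p<2$. The polynomial dependence on $d$ in Theorem 3.1 is thus caused by weakening that assumption.

**Remark 3.** Always playing $0$ gives regret at most $T$. For $p=1$, run Exp3 on the arms $\pm e_i$; its regret on $K$ arms with losses in $[-1,1]$ is $O(\sqrt{KT\log K})$ (Auer et al., 2002). For $s=1$ and $p>2$, the comparator and the losses lie in $\mathcal B_2\subset\mathcal B_p$, so the Euclidean algorithm gives $11\sqrt{T\Lambda}$.

**Remark 4.** The hypercube algorithm of Jang et al. does not need to know $s$. This property also survives under Assumption H (Appendix C.3). Our bound contains $\log d$, whereas theirs does not.

## 5 CONCLUSIONS

On the Euclidean ball and the hypercube, the rates of Jang et al. hold, up to logarithms, as soon as the total loss is sparse. On every other $\ell_p$-ball, sparsity in hindsight does not allow dimension-free $\sqrt T$ regret, and Theorem 2.1 gives the price.

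Some questions remain. For $p>2$ and $T<s^{1+q}$, our upper bounds hold but we do not determine the minimax rate. We have not optimized the logarithms or the constants as $p\downarrow1$. For $1<p<\infty$, our algorithm needs to know $s$.

## References

J. Abernethy and A. Rakhlin. Beating the adaptive bandit with high probability. *COLT*, 2009.

E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 59, 2013.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018. arXiv:1711.01037.

A. Carpentier and R. Munos. Bandit theory meets compressed sensing for high-dimensional stochastic linear bandit. *AISTATS*, 2012.

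A. Dalalyan and A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 72, 2008.

D. Ezer, A. Peled-Cohen and Y. Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.

B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

A. Jacobsen, D. Baudry, S. Ito and N. Cesa-Bianchi. A perturbation approach to unconstrained linear bandits. arXiv:2603.28201, 2026.

K. Jang, N. P. Tran and N. Cesa-Bianchi. Sparse linear bandits with fixed sparsity support: Adversarial and stochastic regimes. *AISTATS*, PMLR 300, 2026.

T. Kerdreux, C. Roux, A. d'Aspremont and S. Pokutta. Linear bandits on uniformly convex sets. *Journal of Machine Learning Research*, 22, 2021.

W. Koolen, M. Warmuth and J. Kivinen. Hedging structured concepts. *COLT*, 2010.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

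J. Mayo. Curvature-matched exploration: High-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.

O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

## A Related Works

**Sparse linear bandits.** After Jang et al. (2026), the closest work is Carpentier and Munos (2012). They obtain $\widetilde O(s\sqrt T)$ on the Euclidean ball when the loss is a fixed sparse vector plus noise that is independent across rounds and coordinates. They also suggest a route to $\sqrt{sT}$ when $s$ is known. Theorem 4.1(b) attains that rate with no stochastic assumption. Hao et al. (2020) exhibit a transition between $T^{2/3}$ and $\sqrt T$, using additive noise and a specially built action set. We know of no earlier minimax analysis under Assumption H.

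**Adversarial linear bandits.** The rates without sparsity in Table 1 are due to Bubeck et al. (2012, 2018). On the Euclidean ball, Jacobsen et al. (2026) prove a $\sqrt{dT}$ lower bound and Mayo (2026) attains this rate, up to logarithms, with high probability. Ezer et al. (2026) treat i.i.d. loss vectors on $\ell_p$-balls without sparsity.

For $p>2$, Kerdreux et al. (2021) give the bound $\widetilde O(d^{1/p}T^{1/q})$. When $s=d$ it crosses our rate at $T=d^{1+q}$, so Theorem 3.2 needs a condition on the horizon. The exponent $2/(2+q)$ already occurs in a lower bound of Bubeck et al. (2018) for *starved* learners, who receive feedback only from a fixed exploration distribution. Our bound applies to all learners. Theorem 4.1(b) with $s=d$ also shows that the rate $d\sqrt T$ needs $T\ge d^{2p/(p-2)}$, up to logarithms. This is more restrictive than the range printed in Theorem 4 of the arXiv version of Bubeck et al. (2018), which we do not use.

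**Borrowed techniques.** The anchor coordinate follows Shamir (2015) and Bubeck et al. (2018). Shamir also observed that exact feedback lets a learner decode losses drawn from a finite set. Lemma B.2 adapts an averaging argument of Arias-Castro et al. (2013) to a block prior like that in Chapter 24 of Lattimore and Szepesvári (2020). The integral in Lemma B.3 is that of Shtarkov (1987).

Exploring with probability equal to the distance from the boundary comes from Abernethy and Rakhlin (2009) and Bubeck et al. (2012). The box rule extends the hypercube sampling of the latter paper, and the random sign probes are those of Carpentier and Munos. Sparsity priors and projected multiplicative updates are standard; see Dalalyan and Tsybakov (2008) and Koolen et al. (2010).

## B Proof of Section 3

We regard a learner as a measurable function of a random seed and its past observations $Y_t=\langle g_t,A_t\rangle$, extended arbitrarily to observations outside $[-1,1]$. Its average regret on a random sequence is

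$$\mathbb E\Big\|\sum_tg_t\Big\|_q-\mathbb E\sum_tY_t.$$

For an action $a$, let $a'$ be its restriction to the $N$ block coordinates. The symbol $\operatorname{avg}_w$ denotes the uniform average over $\mathcal W$.

### B.1 Two general lemmas

**Lemma B.1.** *(i) For all $p$ and $s\ge1$, $R_p(s,d,T)\ge c\sqrt T$.*

*(ii) Let $(g_t)$ be a random sequence, independent of the seed, whose sum is always $s$-sparse. Suppose $\|g_t\|_q\le2/3+2\mu Z^*$ for all $t$, where $Z^*$ is the largest absolute value among at most $dT$ standard Gaussians. If every learner has average regret at least $Q-3\sqrt T$, then $R_p(s,d,T)\ge cQ$.*

*Proof.* For (i), take $g_t=\pm e_1$ with independent fair signs. The learner's expected gain is zero, and $\mathbb E\|\sum_tg_t\|_q\ge c\sqrt T$ by Khintchine's inequality.

For (ii), let $\mathcal E=\{Z^*\le\sqrt{6\Lambda}\}$. Then $\mathbb P(\mathcal E^c)\le2dTe^{-3\Lambda}\le T^{-2}$. On $\mathcal E$ the sequence is admissible, because $2/3+\sqrt6/8<1$. The regret never exceeds $2\sum_t\|g_t\|_q$, and $\mathbb E(Z^*)^2\le C\Lambda$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C$ to the average regret. Hence $Q\le R_p(s,d,T)+3\sqrt T+C$, and (i) finishes the proof. ∎

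Let $\bar v_t$ be the conditional mean of $v$ given the seed and $Y_1,\dots,Y_{t-1}$. Note that $\|\bar v_t\|_\infty\le1$ and $\|\bar v_t\|_1\le k$.

**Lemma B.2.** *Suppose that for $t\le n$, given $v$ and the past, $Y_t$ has law $P_v(\cdot\mid A_t)$. Suppose also that*
$$\mathrm{KL}\big(P_v(\cdot\mid a)\,\|\,P_{v+w}(\cdot\mid a)\big)\le\kappa(w,a)$$
*whenever the block of $w$ is empty in $v$. Put $I=\mathbb E\sum_{t\le n}\operatorname{avg}_w\kappa(w,A_t)$. Then $\mathbb E\|\bar v_t\|_1\le k\sqrt I$ for all $t\le n$.*

*Proof.* Let $H$ consist of the seed and $Y_1,\dots,Y_n$. By Jensen's inequality it suffices to bound $\mathbb E\|\mathbb E[v\mid H]\|_1$. Let $\mathbb P_w$ be the law of $H$ given $w\in v$, and $\mathbb Q_w$ its law given that the block of $w$ is empty. Each $w$ occurs with probability $1/(4m)$, so

$$\mathbb E\big|\mathbb E[v_i\mid H]\big|=\frac1{2m}\mathrm{TV}(\mathbb P_{e_i},\mathbb P_{-e_i}).$$

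Since $\mathbb Q_{e_i}=\mathbb Q_{-e_i}$, the triangle inequality gives

$$\mathbb E\|\mathbb E[v\mid H]\|_1\le k\operatorname{avg}_w\mathrm{TV}(\mathbb Q_w,\mathbb P_w).$$

The other blocks have the same law under both conditionings. Joint convexity of KL and the chain rule therefore give

$$\mathrm{KL}(\mathbb Q_w\|\mathbb P_w)\le\mathbb E\Big[\sum_{t\le n}\kappa(w,A_t)\ \Big|\ \text{the block of }w\text{ is empty}\Big]\le2\,\mathbb E\sum_{t\le n}\kappa(w,A_t).$$

The last step uses that the conditioning event has probability $1/2$. Pinsker's and Jensen's inequalities now give $\operatorname{avg}_w\mathrm{TV}(\mathbb Q_w,\mathbb P_w)\le\sqrt I$. ∎

### B.2 Proof of Theorem 3.1

The case $T=1$ follows from Lemma B.1(i), so assume $T\ge2$, which gives $n\ge T/3$. If $p>1$, take $k=s$ and $\delta=4^{-q}$. If $p=1$, take $k=1$ and $\delta=1/4$. Let $m=\lfloor d/k\rfloor$, so that $N\ge d/2$. Use (1) with

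$$\varepsilon=\min\Big\{\tfrac12k^{-1/q},\ \delta\sigma\sqrt{N/n}\Big\}.$$

The gains sum to $n\varepsilon v$, and each has $\ell_q$-norm at most $1/2+\mu Z^*$.

In the first half, an action $a$ produces a Gaussian observation with mean $\varepsilon\langle v,a\rangle$ and variance $\sigma^2\|a'\|_2^2$. We may therefore take

$$\kappa(w,a)=\frac{\varepsilon^2\langle w,a\rangle^2}{2\sigma^2\|a'\|_2^2},$$

with value $0$ if $a'=0$. Since $\operatorname{avg}_w\langle w,a\rangle^2=\|a'\|_2^2/N$, we get $I\le n\varepsilon^2/(2\sigma^2N)\le\delta^2$.

For $p>1$ and $t\le n$, Lemma B.2 gives

$$\mathbb EY_t\le\varepsilon\,\mathbb E\|\bar v_t\|_q\le\varepsilon\big(\mathbb E\|\bar v_t\|_1\big)^{1/q}\le\varepsilon k^{1/q}/4.$$

For $p=1$, the same final bound follows from $\|\bar v_t\|_\infty\le\|\bar v_t\|_1$. The learner's expected gain in the second half is at most

$$\sigma N^{1/q}\,\mathbb E\Big\|\sum_{r\le n}Z_r\Big\|_\infty\le\mu\sqrt{2n\log(2N)}\le\sqrt n.$$

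Finally, $\|v\|_q\ge k^{1/q}B/k$ and $\mathbb EB=k/2$, so the best action gains at least $n\varepsilon k^{1/q}/2$ on average. The average regret is thus at least

$$\tfrac14n\varepsilon k^{1/q}-\sqrt n=\tfrac14\min\big\{n/2,\ \delta\mu k^{1/q}N^{1/p-1/2}\sqrt n\big\}-\sqrt n.$$

Lemma B.1(ii) completes the proof. ∎

### B.3 Proof of Theorem 3.2

In (2) we have $k\ge s/2$, $N\ge d/4$ and $n\ge T/3$. Also $\|g_t\|_q\le\|g_t\|_1\le1/2+\mu/2+2\mu Z^*$, so Lemma B.1(ii) applies.

**One observation.** Fix $a\in\mathcal B_p$, and put

$$D=1-a_0,\qquad \beta^2=\mu^2a_0^2+\tau^2\|a'\|_2^2.$$

For finite $p$,

$$\|a'\|_p^p\le1-|a_0|^p\le pD.\tag{4}$$

If $\beta=0$, the observation is zero and carries no information, so we may assume $\beta>0$. Let $\varphi$ be the density of $\mathcal N(0,\beta^2)$. Let $f_w$ be the convolution of $\varphi$ with the law of $U_t\langle w,a\rangle$, and put $\bar f=\operatorname{avg}_wf_w$. Given $v$, the shifted observation $Y_t-a_0/2$ has density

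$$P_v=\rho\sum_{w\in v}f_w+(1-B\rho)\bar f\ \ge\ \bar f/2.$$

If the block of $w$ is empty, then $P_{v+w}-P_v=\rho(f_w-\bar f)$. Since KL is at most the $\chi^2$-divergence, Lemma B.2 applies with

$$\kappa(w,a)=2\rho^2\int\frac{(f_w-\bar f)^2}{\bar f}.\tag{5}$$

**Lemma B.3.** *For every such action,*

$$\operatorname{avg}_w\int\frac{f_w^2}{\bar f}\le4\Lambda,\qquad \operatorname{avg}_w\int\frac{(f_w-\bar f)^2}{\bar f}\le8\Lambda D+7(D/N)^{2/p}.$$

*Proof.* The first quantity is at most $\int\max_wf_w$. Write $\alpha=\langle w,a\rangle$, so that $|\alpha|\le\|a'\|_2\le\beta/\tau$.

If $|\alpha|\mu\le2\beta$, then $|\alpha U_t|\le\beta$. Hence $f_w(y)\le\sup_{|b|\le\beta}\varphi(y-b)$, and this envelope has integral $1+2/\sqrt{2\pi}<2$.

Otherwise, $\alpha U_t$ has density $4/(|\alpha|\mu)$ on an interval where $|\alpha|\mu/4\le|z|\le|\alpha|\mu/2$. This density is at most

$$h(z)=\frac2{|z|}\,\mathbb I\Big\{\frac\beta2\le|z|\le\frac{\mu\beta}{2\tau}\Big\}.$$

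So $f_w\le h*\varphi$, whose integral is $4\log(\mu/\tau)=4\log(dT)$. Neither envelope depends on $w$. Thus $\int\max_wf_w\le2+4\log(dT)\le4\Lambda$, which proves the first claim.

The second quantity equals the first minus one, so the second claim holds when $D\ge1/2$. Now let $D<1/2$. Then $\beta\ge\mu/2$, so $|\alpha U_t|\le|\alpha|\beta\le\beta$. For $|b|\le\beta$,

$$\tfrac12\big(\varphi(y-b)+\varphi(y+b)\big)=\varphi(y)\,e^{-b^2/(2\beta^2)}\cosh(by/\beta^2)\ge e^{-1/2}\varphi(y).$$

Pairing $w$ with $-w$ gives $\bar f\ge e^{-1/2}\varphi$. The $\chi^2$-divergence of $\mathcal N(b,\beta^2)$ from $\mathcal N(0,\beta^2)$ is $e^{b^2/\beta^2}-1$. By convexity,

$$\int\frac{(f_w-\varphi)^2}{\varphi}\le e^{\alpha^2}-1\le(e-1)\alpha^2.$$

Pointwise, $\operatorname{avg}_w(f_w-\bar f)^2\le\operatorname{avg}_w(f_w-\varphi)^2$. The second quantity is therefore at most $\sqrt e\,(e-1)\|a'\|_2^2/N\le3\|a'\|_2^2/N$. For $p=\infty$ this is at most $3$. For finite $p$, the power mean inequality and (4) bound it by $3(pD/N)^{2/p}$, and $3p^{2/p}\le3e^{2/e}<7$. ∎

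**The first half.** For a small absolute constant $c_0\in(0,1)$, define $\varepsilon$, $\rho$ and $\Delta$ by

$$\varepsilon^q=\frac{c_0}\Lambda\min\Big\{\frac{m^{1/p}}{\sqrt T},\ (kT)^{-q/(2+q)}\Big\},\qquad \rho=\frac{8\varepsilon}{3\mu},\qquad \Delta=k\varepsilon^q.$$

Since $T\ge k^{1+q}$ and $q\le2$, we have $k\varepsilon\le\sqrt{c_0/\Lambda}$. Thus $k\rho\le1/2$ when $c_0$ is small, as the construction requires.

Given $v$, the total gain vector has mean $n(e_0/2+\varepsilon v)$. The function $z^{1/q}$ has derivative at least $1/2$ on $(0,1]$, and $2^{-q}+B\varepsilon^q\le1$. Jensen's inequality gives

$$\mathbb E\Big\|\sum_tg_t\Big\|_q\ge n\,\mathbb E\big(2^{-q}+B\varepsilon^q\big)^{1/q}\ge n\Big(\frac12+\frac\Delta4\Big).\tag{6}$$

Let $D_t=1-A_{t,0}$ and $\bar D=n^{-1}\sum_{t\le n}\mathbb ED_t$. For finite $p$, Young's inequality and (4) give

$$\varepsilon\langle\bar v_t,A_t\rangle\le\frac{\|A_t'\|_p^p}{4p}+\frac{4^{q-1}}q\varepsilon^q\|\bar v_t\|_q^q\le\frac{D_t}4+2\varepsilon^q\|\bar v_t\|_1.$$

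For $p=\infty$ the final bound is immediate. The conditional mean of $Y_t$ is $(1-D_t)/2+\varepsilon\langle\bar v_t,A_t\rangle$. Combining this with (6) and Lemma B.2,

$$\mathbb E\Big\|\sum_tg_t\Big\|_q-\mathbb E\sum_{t\le n}Y_t\ \ge\ n\Big(\frac\Delta4+\frac{\bar D}4-2\Delta\min\{1,\sqrt I\}\Big).\tag{7}$$

If $\bar D\ge8\Delta$, the right side is at least $n\Delta/4$. Otherwise use (5), Lemma B.3, concavity of $z^{2/p}$ and the identity $2+2q/p=2q$:

$$I\le2\rho^2n\Big(64\Lambda\Delta+7(8\Delta/N)^{2/p}\Big)\le C\Big(\Lambda^2kT\varepsilon^{2+q}+\Lambda T\varepsilon^{2q}m^{-2/p}\Big)\le2Cc_0^2.$$

The last step uses $(2+q)/q\ge2$. Choose $c_0$ so that this is at most $1/256$. In both cases the right side of (7) is at least $n\Delta/8$.

**The second half.**

**Lemma B.4.** *Every learner satisfies $\mathbb E\sum_{t>n}Y_t\le2\sqrt n+1$.*

*Proof.* The terms $\tau Z_t$ contribute at most $n\tau\,\mathbb E\|Z_1\|_1\le1$. It remains to treat the decoys.

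Let $\Omega_t$ collect the random variables drawn for round $t\le n$, including the decoy indicator. Let $\mathcal H$ be generated by $v$, the seed and $Y_1,\dots,Y_n$. The first half can be simulated in two stages. First draw each $Y_t$ in turn from its law given $(v,A_t)$. Then draw each $\Omega_t$ independently from its law given $(v,A_t,Y_t)$. This gives the correct joint law, because later actions in the first half depend on $\Omega_t$ only through $Y_t$.

Consequently, the $\Omega_t$ are independent given $\mathcal H$, and

$$\bar\xi_t:=\mathbb E[\xi_t\mid\mathcal H]=\mathbb E[\xi_t\mid v,A_t,Y_t].$$

Given $v$ and the past, $\xi_t$ has mean zero. So $(\bar\xi_t)$ is a martingale difference sequence.

The conditional probability of a decoy in direction $w$ is at most $f_w/(2NP_v)$, evaluated at the shifted observation. As $U_t\le\mu/2$,

$$|\bar\xi_{t,i}|\le\frac\mu{4N}\cdot\frac{f_{e_i}+f_{-e_i}}{P_v}.$$

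Square this, integrate against $P_v\ge\bar f/2$, sum over $i$, and apply Lemma B.3:

$$\mathbb E\big[\|\bar\xi_t\|_2^2\mid v,A_t\big]\le\frac{\mu^2}{2N}\operatorname{avg}_w\int\frac{f_w^2}{\bar f}\le\frac{2\mu^2\Lambda}N\le\frac1N.$$

When $\beta=0$ we have $\bar\xi_t=0$, so the bound holds then too.

Consider a replay round in which a set $\mathcal R$ of $r$ indices is still unused. Condition on $\mathcal H$, on the ordered list of used indices, and on their variables $\Omega_t$. This determines the action $A$. By conditional independence, the next decoy vector has conditional mean $r^{-1}\sum_{t\in\mathcal R}\bar\xi_t$. Since $\|A'\|_2\le\sqrt N$, the expected gain from it is at most

$$\frac{\sqrt N}r\,\mathbb E\Big\|\sum_{t\in\mathcal R}\bar\xi_t\Big\|_2\le\frac{\sqrt N}r\sqrt{\frac rN}=\frac1{\sqrt r}.$$

Here we used that $\mathcal R$ is independent of $\mathcal H$ and that martingale differences are orthogonal. Summing over $r=1,\dots,n$ proves the lemma. ∎

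By (7) and Lemma B.4, every learner has average regret at least $n\Delta/8-3\sqrt T$. Since $km^{1/p}=k^{1/q}N^{1/p}$,

$$n\Delta\ge\frac{c_0}{3\Lambda}\min\Big\{k^{1/q}N^{1/p}\sqrt T,\ (kT)^{2/(2+q)}\Big\}.$$

Lemma B.1(ii) proves Theorem 3.2. ∎

## C Proof of Section 4

### C.1 Mirror descent and the variance of the state

Write $\mathbb E_t$ for expectation given the history before round $t$. Put

$$X_{t,ij}(y)=-\frac{\eta\,\hat\ell_{t,i}(y-\bar y_{t,ij})}{\omega_j},\qquad S_t=2\sum_{i,j}\omega_j\,\mathbb E_t\,\mathbb E_{y\sim\nu_{t,ij}}\big[\cosh X_{t,ij}(y)-1\big].$$

Let $K=3s\Lambda$ for $p\ge2$, and $K=7Js^{2/q}\Lambda$ for $p<2$.

**Lemma C.1.** *If $\mathbb E_t\hat\ell_t=\ell_t$ and $\|\mathbb E_tA_t-x_t\|_p\le\gamma$ for all $t$, then every $s$-sparse $u\in\mathcal B_p$ satisfies*

$$\mathrm{Reg}_T(u)\le1+\gamma T+\frac K\eta+\frac1\eta\sum_t\mathbb ES_t.$$

*Proof.* Let $y^*_{ij}$ be $\operatorname{sign}(u_i)\min\{h_j,(|u_i|-b_{j-1})_+\}$, rounded towards zero onto the grid, and put $u^*_i=\sum_jy^*_{ij}$. At most one layer of each coordinate is changed by rounding, so $\|u-u^*\|_1\le1/T$. For finite $p$, telescoping gives $\sum_j\phi_j(y^*_{ij})=|u^*_i|^p$. Hence the family $\nu^*$ of point masses at the $y^*_{ij}$ lies in $\mathcal P$.

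We first check that $\mathsf D(\nu^*\|\nu^0)\le K$. A pair with $y^*_{ij}=0$ contributes at most $1/d$, so all such pairs contribute at most $J$. Any other pair contributes $\omega_j\log(4d^2T)\le2\Lambda\omega_j$. This settles $p\ge2$.

For $p<2$, a pair with $y^*_{ij}\ne0$ has either $j=1$, where $b_1\le1/s$, or $b_j\le2|u_i|$. By Hölder's inequality, the weights of these pairs sum to at most

$$J\sum_{i:u_i\ne0}\big(s^{p-2}+2|u_i|^{2-p}\big)\le J\big(s^{p-1}+2s^{2/q}\big)\le3Js^{2/q},$$

which gives the bound $K$.

The set $\mathcal P$ is compact and convex, and it contains a family with full support. So every projection has full support, and the Pythagorean inequality for Bregman projections gives $\mathsf D(\nu^*\|\Pi(\nu'))\le\mathsf D(\nu^*\|\nu')$. The multiplicative update gives the identity

$$\eta\langle\hat\ell_t,x_t-u^*\rangle=\mathsf D(\nu^*\|\nu_t)-\mathsf D(\nu^*\|\tilde\nu_{t+1})+\sum_{i,j}\omega_j\log\mathbb E_{\nu_{t,ij}}e^{X_{t,ij}}.\tag{8}$$

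For a centred variable $X$, we have $\log\mathbb Ee^X\le\mathbb E(e^X-1-X)\le2\,\mathbb E(\cosh X-1)$. Sum (8) over $t$ and take expectations. Replacing $x_t$ by $A_t$ costs at most $\gamma T$, and replacing $u^*$ by $u$ costs at most $1$. ∎

For $\nu\in\mathcal P$, let $V_{ij}$ be the variance of $\nu_{ij}$, and put $V=\sum_{i,j}V_{ij}/\omega_j$ and $\pi_i=\nu_{i1}(y\ne0)$. Define $\bar y_{ij}$, $x$ and $M_i$ as in Section 4.

**Lemma C.2.** *We have $x\in\mathcal B_p$. If $1<p<2$, then $V\le\frac2{p-1}(1-\|x\|_p)$. If $2\le p\le\infty$, then*

$$V_{i1}\le\pi_i^{1-2/p}(M_i^2-x_i^2),\qquad V\le3s^{1-2/p}(1-\|x\|_p)^{2/p}.$$

*Proof.* Let $p<2$. Increments of $z^p$ increase with the starting point, and $\sum_{l<j}|\bar y_{il}|\le b_{j-1}$. Therefore

$$|x_i|^p\le\Big(\sum_j|\bar y_{ij}|\Big)^p\le\sum_j\phi_j(\bar y_{ij}).$$

On $[-h_j,h_j]\setminus\{0\}$ we have $\phi_j''\ge p(p-1)/\omega_j$, and $\phi_j'$ has no downward jump at zero. Strong convexity gives

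$$\mathbb E_{\nu_{ij}}\phi_j\ge\phi_j(\bar y_{ij})+\frac{p(p-1)}{2\omega_j}V_{ij}.$$

With (3), this yields $\|x\|_p^p+p(p-1)V/2\le1$. The claim follows from $1-z^p\le p(1-z)$.

Let $p\ge2$. Then $|x_i|\le M_i$ and $\|M\|_p\le1$, so $x\in\mathcal B_p$. Hölder's inequality gives $\mathbb E_{\nu_{i1}}y^2\le\pi_i^{1-2/p}M_i^2$. Subtracting $x_i^2\ge\pi_i^{1-2/p}x_i^2$ proves the bound on $V_{i1}$. For $p=\infty$, it gives $V\le s$. For finite $p$, use Hölder's inequality again, together with $(M_i^2-x_i^2)^{p/2}\le M_i^p-|x_i|^p$:

$$V\le s^{1-2/p}\big(1-\|x\|_p^p\big)^{2/p}\le p^{2/p}s^{1-2/p}\big(1-\|x\|_p\big)^{2/p}.$$

Finally, $p^{2/p}<3$. ∎

### C.2 Proof of Theorem 4.1

If a choice below gives $\gamma>1$, the learner plays $0$ throughout. The claimed bound is then at least $\gamma T>T$, so it holds. Assume from now on that $\gamma\le1$.

**Probe rule.** The estimator is unbiased because $\mathbb E\zeta\zeta^\top$ is the identity. Also $\|\mathbb E_tA_t-x_t\|_p=\big|1-\gamma_t-\|x_t\|_p\big|\le\gamma$. If $\|\ell_t\|_2\le G$ and $|\lambda|G\le\gamma_t$, then

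$$\mathbb E_t\big[\cosh(\lambda\hat\ell_{t,i})-1\big]=\gamma_t\Big(\prod_{l=1}^d\cosh\frac{\lambda\ell_{t,l}}{\gamma_t}-1\Big)\le\gamma_t\Big(e^{\lambda^2G^2/(2\gamma_t^2)}-1\Big)\le\frac{\lambda^2G^2}{\gamma_t}.$$

Apply this with $\lambda=\eta(y-\bar y_{t,ij})/\omega_j$. Since $h_j\le\omega_j$, we have $|\lambda|\le2\eta$. Writing $V_t$ for the value of $V$ at $\nu_t$, we obtain

$$S_t\le2\eta^2G^2V_t/\gamma_t\qquad\text{whenever }2\eta G\le\gamma.\tag{9}$$

*Part (a).* Take $\eta=\sqrt{(p-1)K/(6G^2T)}$ and $\gamma=2\eta G$. Lemma C.2 and (9) give $S_t\le4\eta^2G^2/(p-1)$. By Lemma C.1,

$$\mathrm{Reg}_T(u)\le1+\frac K\eta+\frac{6\eta G^2T}{p-1}=1+2G\sqrt{\frac{6KT}{p-1}}\le14\,s^{1/q}G\sqrt{\frac{JT\Lambda}{p-1}}.$$

Since $q>2$, we always have $\|\ell_t\|_2\le d^{1/2-1/q}=d^{1/p-1/2}$.

*Part (b).* Here $q\le2$, so we may take $G=1$. Set

$$\gamma=\big(s^2(\Lambda/T)^q\big)^{1/(2+q)},\qquad \eta=\frac\gamma2\Big(\frac\gamma s\Big)^{1-2/p}\le\frac\gamma2.$$

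Lemma C.2 and (9) give $S_t\le6\eta^2(s/\gamma)^{1-2/p}=3\eta\gamma$. Moreover $K/\eta=6\Lambda(s/\gamma)^{2/q}=6\gamma T$. Hence

$$\mathrm{Reg}_T(u)\le1+10\gamma T\le11\,(sT)^{2/(2+q)}\sqrt\Lambda.$$

**Box rule, part (c).** We have $\|z\|_p\le\|M\|_p+2\eta d^{1/p}\le1+\gamma$. So the action is feasible and $|\langle z,\ell_t\rangle|\le2$. Its mean $x_t/(1+\gamma)$ is within $\gamma$ of $x_t$. The $z_i$ are independent with variances $r_i^2-x_{t,i}^2$, so the estimator is unbiased and

$$|\hat\ell_{t,i}|\le\frac2{r_i-|x_{t,i}|}\le\frac1\eta,\qquad \mathbb E_t\hat\ell_{t,i}^2\le\frac4{r_i^2-x_{t,i}^2}.$$

Together with Lemma C.2, this gives

$$|X_{t,i1}|\le2,\qquad \mathbb E_t\,\mathbb E_{\nu_{t,i1}}X_{t,i1}^2\le4\eta^2\pi_i^{1-2/p}.\tag{10}$$

On $[-2,2]$ we have $\cosh X-1\le X^2$. By Hölder's inequality and (3), $S_t\le8\eta^2\Gamma$, where $\Gamma=s^{1-2/p}d^{2/p}\ge d^{1/p}$. Take $\eta=\sqrt{3s\Lambda/(10\Gamma T)}$. Then

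$$\mathrm{Reg}_T(u)\le1+\frac{3s\Lambda}\eta+10\eta\Gamma T=1+2\sqrt{30s\Gamma T\Lambda}\le12\,s^{1/q}d^{1/p}\sqrt{T\Lambda}.\qquad∎$$

### C.3 Unknown sparsity on the hypercube

Let $p=\infty$, $\eta=\sqrt{\Lambda/T}$ and $\theta=64\eta^2$. If $\theta>1/2$, playing $0$ has regret at most $T\le12\sqrt{T\Lambda}$. Otherwise use the box rule, omit all projections, and multiply each update by $e^{-\theta\mathbb I\{y\ne0\}}$ before normalizing. This algorithm does not use $s$.

In (8), the right side gains a term of at most $\theta s$, and each logarithm becomes $\log\mathbb E\,e^{X-\theta\mathbb I\{y\ne0\}}$ with $X=X_{t,i1}$. By Cauchy–Schwarz, this logarithm is at most

$$\tfrac12\log\mathbb Ee^{2X}+\tfrac12\log\mathbb Ee^{-2\theta\mathbb I\{y\ne0\}}\le8\,\mathbb EX^2-\tfrac12\theta\pi_i.$$

Here we used $\cosh z-1\le2z^2$ for $|z|\le4$, and $1-e^{-2\theta}\ge\theta$. For $p=\infty$, the bounds (10) do not rely on (3). They show that the right side has nonpositive conditional expectation. Therefore, simultaneously for all $s\ge1$ and all $s$-sparse $u\in\mathcal B_\infty$,

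$$\mathrm{Reg}_T(u)\le1+2\eta T+\frac{3s\Lambda}\eta+64s\eta T\le70\,s\sqrt{T\Lambda}.\qquad∎$$
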